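# Connectivity-Preserving Formation Control with Bounded Inputs: An Exact Solution on the Line and a 4/π Approximation in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $n$ identical second-order agents with bounded inputs must reach a formation while keeping every edge of a given connected graph within the communication radius. For agents on a line, and for double integrators in any dimension under the maximum norm, we determine exactly the initial states from which connectivity can be preserved. The condition is one braking inequality for each ordered pair of agents, adjacent or not. From every such state, connectivity costs no time: the formation can be reached as fast as without range constraints, using at most $2n$ input switches per agent and coordinate. For double integrators under the Euclidean norm, the pairwise condition gives connectivity at no cost in time once the radius and the input bound are enlarged by a graph-independent factor, $4/\pi$ in the plane and $3/2$ in space. In that setting no test on subteams of bounded size is exact. For disturbance-free double integrators with a common clock, we give a distributed algorithm that needs neither absolute velocities nor continuous listening. On the line, for small range margins, its inter-event time has optimal order on every graph of diameter at least four.

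## 1. Introduction

Cooperative control of mobile agents relies on communication links, and the motion being controlled can break them. Connectivity preservation is therefore part of the formation control problem. For single integrators it can be achieved by edge-tension functions, see Ji and Egerstedt (2007), and also with bounded inputs, see Dimarogonas and Johansson (2010).

A second concern is the amount of sensing and communication, which event-triggered control aims to reduce, see e.g. Dimarogonas et al. (2012). Yi et al. (2016) combined the two concerns. Their event-triggered controller brings double integrators into formation from arbitrary initial velocities without losing a link. It uses continuous feedback of absolute velocity and continuous listening, and it respects no prescribed input bound.

The last point matters because agents with inertia and bounded inputs may be unable to save a link, whatever controller they use. Three questions follow. From which initial states can connectivity be preserved? How much does it delay the formation? How often must the agents communicate to succeed from those states?

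In this paper, we answer these questions for double integrators on a line. Let $a$ be the input bound, $\Delta$ the communication radius, $q_i$ the velocity of agent $i$, and $\ell_{ij}$ the number of hops between $i$ and $j$. On any connected graph, all links can be preserved if and only if

$$
x_i(0)-x_j(0)+\frac{\big((q_i(0)-q_j(0))^+\big)^2}{4a}\le \Delta\,\ell_{ij}\qquad\text{for all } i,j. \tag{1}
$$

Whenever (1) holds, the minimum formation time equals the minimum time without range constraints. Both facts extend to identical agents with nonlinear drag, with (1) adapted to their dynamics, and to double integrators in $\mathbb R^p$ under the maximum norm. Under the Euclidean norm they hold for double integrators up to a factor, in radius and input, that depends only on $p$.

Condition (1) involves distant agents, so an agent may have to act before it hears from them. Suppose that information travels one hop per period $h$. On the line, an extra range of $hV$ then suffices, where $V$ is the spread of the initial velocities. With a fixed small extra range, the longest period that serves all states satisfying (1) is of order $D^{-1/2}$ on every graph of diameter $D\ge4$.

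The closest earlier results are one-sided. Savla et al. (2009) gave a sufficient condition in discrete time, based on a spanning tree of a state-dependent graph. Wang et al. (2016) imposed a braking inequality on each edge; Section 6 shows that edge inequalities alone do not suffice under input bounds. Yang et al. (2018) showed by a two-agent example that some initial states are hopeless, and treated agents that start from rest. The preprint arXiv:2612.48141 sums constraints along paths to certify infeasibility, and proves a converse at a single time instant. Mulla et al. (2018) studied minimum-time consensus without range constraints. The necessity of (1) is elementary. To our knowledge, its sufficiency and the equality of the two minimum times are new.

Several tools are borrowed. For double integrators, the envelope in Section 2.3 is the $C^{1,1}$ extension formula of Azagra et al. (2018), which is related to Ilmanen's insertion lemma, see Bernard (2010). We combine it with the Lipschitz extension formula of McShane (1934). Braking at the last safe moment is familiar from car following, see Gipps (1981). The Euclidean factor is the classical projection constant, see Grünbaum (1960). Our sampling step is Schoenberg's spline approximation, see de Boor (1978). Farnam and Sarlette (2018) used finite propagation speed to obtain lower bounds for vehicle chains.

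Section 2 contains the preliminaries. Sections 3 and 4 treat the line and Euclidean space, and Section 5 treats distributed implementation. Section 6 gives examples and Section 7 concludes.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $I_p$ is the identity matrix, and $z^+=\max\{z,0\}$. We write $x^0_{ij}=x_i(0)-x_j(0)$ and $q^0_{ij}=q_i(0)-q_j(0)$. Inequalities between functions of time hold on $[0,\infty)$ unless an interval is given.

## 2. Preliminaries

### 2.1 Graph Theory

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a fixed, undirected, connected graph with $n\ge2$ nodes. The *hop distance* $\ell_{ij}$ is the length of a shortest path from $i$ to $j$, and $D=\max_{i,j}\ell_{ij}$ is the *diameter*. Thus $\ell_{ii}=0$, and $\ell_{ik}\le\ell_{jk}+1$ whenever $(i,j)\in\mathcal E$.

### 2.2 Formation Control Problem

Agent $i$ has position $x_i\in\mathbb R^p$, velocity $q_i$ and input $u_i$. An input is *admissible* if it is measurable and $\|u_i(t)\|\le a$. A formation is given by desired displacements $d_{ij}$, $(i,j)\in\mathcal E$. The following is assumed throughout.

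**Assumption 2.1.** There are $\tau_1,\dots,\tau_n\in\mathbb R^p$ such that $\tau_i-\tau_j=d_{ij}$ and $\|d_{ij}\|\le\Delta$ for all $(i,j)\in\mathcal E$.

**Definition 2.2.** A motion *preserves connectivity* if $\|x_i(t)-x_j(t)\|\le\Delta$ for all $(i,j)\in\mathcal E$ and $t\ge0$. An initial state is *viable* for the radius $\Delta$ if some admissible inputs preserve connectivity from it.

The viable states form the maximal controlled invariant set of the range constraints.

**Definition 2.3.** A *formation state* is a state with $x_i=\tau_i+c$ and $q_i=\nu$ for all $i$, for some $c,\nu\in\mathbb R^p$. It is *freely reachable* at time $T$ if admissible inputs reach it at time $T$ when the range constraints are ignored.

In all models below, zero inputs keep the agents in formation once a formation state has been reached.

### 2.3 Accelerating and Braking Arcs

On the line we consider the dynamics

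$$
\dot x_i=q_i,\qquad \dot q_i=\psi(q_i,u_i),\qquad |u_i|\le a. \tag{2}
$$

**Assumption 2.4.** The function $\psi$ is continuous, nondecreasing in $u$, and globally Lipschitz in $q$ uniformly in $u$. There is $\kappa>0$ such that $\psi(q,a)-\psi(q',-a)\ge\kappa$ whenever $q\le q'$.

This covers the double integrator $\psi=u$, the model $\psi=u-\varphi(q)$ with any nondecreasing Lipschitz drag $\varphi$, and unequal limits on acceleration and braking.

A *trajectory* is the position function on $[0,\infty)$ of one agent under an admissible input. It is an *accelerating arc* if $u\equiv a$ and a *braking arc* if $u\equiv-a$. Exactly one arc of each kind passes through a given state at a given time. Adding a constant to an arc gives an arc of the same kind. Two trajectories are *tangent* at $s$ if their positions and velocities agree at $s$.

**Lemma 2.5.** Let Assumption 2.4 hold.

(a) The velocities of two arcs of the same kind are either identical or never equal. In particular, the difference of the arcs is monotone.

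(b) If the accelerating arc $A$ and the braking arc $B$ are tangent to a trajectory $f$ at $s$, then $B\le f\le A$.

(c) Let $A$ be accelerating and $B$ braking, with $\dot A(s)<\dot B(s)$. Then $\dot A-\dot B$ has exactly one zero $r>s$. It satisfies $r\le s+(\dot B(s)-\dot A(s))/\kappa$, and it minimizes $A-B$ over $[s,\infty)$.

*Proof.* Part (a) follows from uniqueness for the scalar velocity equation. For (b), scalar comparison gives $\dot f\le\dot A$ after $s$ and $\dot f\ge\dot A$ before $s$. Integrating from $s$ gives $f\le A$, and $B\le f$ follows in the same way. For (c), the function $w=\dot A-\dot B$ satisfies $\dot w\ge\kappa$ whenever $w\le0$. ∎

For $F:[0,\infty)\to\mathbb R$, define the *envelope*

$$
(\operatorname{env}F)(t)=\sup\{B(t): B\text{ is a braking arc and } B\le F\}.
$$

Since translates of braking arcs are braking arcs, for every constant $c$,

$$
F\le G+c\quad\Longrightarrow\quad \operatorname{env}F\le\operatorname{env}G+c. \tag{3}
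$$

For double integrators, (3) also holds when $c$ is an affine function of time.

**Lemma 2.6.** Let Assumption 2.4 hold, and let $F=\min\{A_1,\dots,A_m\}$ with accelerating arcs $A_k$. Suppose that the braking arc tangent to $A_1$ at $0$ lies below $F$. Then $\operatorname{env}F$ is a trajectory tangent to $A_1$ at $0$. Its input takes only the values $\pm a$ and switches at most $2(m-1)$ times.

*Proof.* We first construct a trajectory $f$ and then show that $f=\operatorname{env}F$. By Lemma 2.5(a), the arcs $A_k$ are ordered by signed velocity, independently of time. "Slower" refers to this order.

**(i)** The construction proceeds in stages. A stage starts with a time $s$ and an index $k$. Within it, $B_t$ denotes the braking arc tangent to $A_k$ at $t$. At the start we require that $f$ is defined on $[0,s]$ with $f\le F$ there, that $f$ is tangent to $A_k$ at $s$, and that $B_s\le F$. By hypothesis, we can begin with $s=0$ and $k=1$.

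If $A_l$ is not slower than $A_k$, then $A_l\ge A_k$ on $[s,\infty)$, because $A_l(s)\ge B_s(s)=A_k(s)$. For each slower arc $A_l$, define the triggering function

$$
\gamma_l(t)=\min_{r\ge t}\big(A_l(r)-B_t(r)\big),\qquad t\ge s. \tag{4}
$$

By Lemma 2.5(c), the minimum is attained in a locally bounded range of $r$, so $\gamma_l$ is continuous. Also $\gamma_l(s)\ge0$. Let $s'\ge s$ be the first time at which some $\gamma_l$ vanishes, with $s'=\infty$ if there is none. Put $f=A_k$ from $s$ to $s'$.

We claim that $B_t\le F$ for every finite $t\in[s,s']$. On $[t,\infty)$, the arc $B_t$ lies below the slower arcs because $\gamma_l(t)\ge0$, and below the others because $B_t\le A_k$. In particular, $f(t)=B_t(t)\le F(t)$ for all such $t$. On $[0,t]$, Lemma 2.5(b) now gives $B_t\le f\le F$. This proves the claim.

If $s'=\infty$, the construction ends. Otherwise, take $l$ with $\gamma_l(s')=0$. By Lemma 2.5(c), $B_{s'}$ is tangent to $A_l$ at some $s''>s'$. Put $f=B_{s'}$ on $[s',s'']$. The requirements for a new stage hold with time $s''$ and index $l$. Each new stage uses a strictly slower arc, so there are at most $m-1$ braking intervals.

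**(ii)** Every point of the graph of $f$ lies on a braking arc below $F$. Hence $f\le\operatorname{env}F$. Conversely, let $B\le F$ be a braking arc. Wherever $f$ equals one of the $A_k$, we have $f\ge F\ge B$. This includes both ends of every braking interval. On such an interval $f-B$ is monotone by Lemma 2.5(a), so it is nonnegative throughout. Hence $\operatorname{env}F\le f$. ∎

## 3. Formation Control with Connectivity Preservation: Agents on a Line

In this section $p=1$. Let $P_i$ and $Q_i$ be the accelerating and braking arcs through the initial state of agent $i$. Given a formation state and a time $T$, let $R_i$ and $S_i$ be the accelerating and braking arcs through the target state of agent $i$ at time $T$. Define

$$
G_i=\min_{j\in\mathcal V}\,(P_j+\Delta\ell_{ij}),\qquad F_i=\min\{G_i,R_i\}. \tag{5}
$$

No connectivity-preserving motion can take agent $i$ above $G_i$. Our controller keeps each agent as high as this ceiling and its target allow.

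**Theorem 3.1.** Consider the system (2) under Assumption 2.4.

(a) The initial state is viable if and only if

$$
Q_i(t)-P_j(t)\le\Delta\ell_{ij}\qquad\text{for all } i,j\in\mathcal V,\ t\ge0. \tag{6}
$$

In that case, $x_i=\operatorname{env}G_i$ is a connectivity-preserving motion from it.

(b) Suppose that (6) holds and that a formation state is freely reachable at time $T>0$. Then $x_i=\operatorname{env}F_i$ is a motion from the initial state that preserves connectivity and reaches this formation state at time $T$. Each input takes only the values $\pm a$ and switches at most $2n$ times.

*Proof.* We prove in turn that (6) is necessary, that it is sufficient, and that (b) holds.

**(i)** In a connectivity-preserving motion, summing along a shortest path gives $x_i-x_j\le\Delta\ell_{ij}$. Lemma 2.5(b) gives $Q_i\le x_i$ and $x_j\le P_j$. Hence (6) holds.

**(ii)** Condition (6) says that $Q_i\le G_i$, and $P_i$ is one of the arcs defining $G_i$. By Lemma 2.6, $\operatorname{env}G_i$ is a trajectory with the initial state of agent $i$. For an edge $(i,j)$, the inequality $\ell_{ik}\le\ell_{jk}+1$ gives $G_i\le G_j+\Delta$. By (3) and symmetry,

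$$
|\operatorname{env}G_i-\operatorname{env}G_j|\le\Delta .
$$

**(iii)** Let $g_i$ be trajectories that reach the formation state at $T$ when the links are ignored. Lemma 2.5(b), applied at times $0$ and $T$, gives

$$
Q_i\le g_i\le R_i,\qquad S_i\le g_i\le P_i. \tag{7}
$$

All target velocities are equal, so the terminal arcs are translates of one another:

$$
R_i-R_j=S_i-S_j=\tau_i-\tau_j\le\Delta\ell_{ij}. \tag{8}
$$

By (6) and (7), $Q_i\le F_i$. Lemma 2.6 with $m=n+1$ shows that $x_i=\operatorname{env}F_i$ is a trajectory with the correct initial state and at most $2n$ switches. By (8) and part (ii), $F_i\le F_j+\Delta$ on every edge. Hence connectivity is preserved, by (3).

Finally, (7) and (8) give $S_i\le R_i$ and

$$
S_i\le S_j+\Delta\ell_{ij}\le P_j+\Delta\ell_{ij}\qquad\text{for all } j .
$$

Thus $S_i$ is a braking arc below $F_i$, and so $S_i\le x_i\le R_i$. The two outer functions are tangent at $T$. Therefore $x_i$ has the target position and velocity at $T$. ∎

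For double integrators, let $T^*$ be the least time at which some formation state is freely reachable. By the standard description of the reachable set, on the line this is the least $T\ge0$ for which there are $c,\nu$ with

$$
\Big|\tau_i+c-x_i(0)-\frac T2\big(q_i(0)+\nu\big)\Big|\le\frac{aT^2}4-\frac{(\nu-q_i(0))^2}{4a}\qquad\text{for all } i .
$$

These inequalities are solvable for large $T$, and the least $T$ exists by compactness.

**Corollary 3.2.** For double integrators on a line, the following are equivalent: the initial state is viable; condition (1) holds; the formation can be reached at time $T^*$ with connectivity preservation. The same holds in $\mathbb R^p$, with (1) imposed on each coordinate, if distances and inputs are measured in the maximum norm.

*Proof.* Here $Q_i(t)-P_j(t)=x^0_{ij}+tq^0_{ij}-at^2$, whose maximum over $t\ge0$ is the left side of (1). Apply Theorem 3.1; the case $T^*=0$ is trivial. Under the maximum norm, apply it to each coordinate with the common time $T^*$. ∎

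For double integrators the triggering functions (4) are explicit, and the motion in Theorem 3.1(b) is generated as follows.

*Event-Triggered Algorithm 1 (agent $i$):*

1. Form the $n+1$ arcs that define $F_i$.
2. Apply $u_i=a$ until one of them, say $A$, satisfies $\dot A(t)<q_i(t)$ and $A(t)-x_i(t)=(q_i(t)-\dot A(t))^2/(4a)$.
3. Apply $u_i=-a$ until $q_i(t)=\dot A(t)$, then return to Step 2.
4. At time $T$, leave the loop and set $u_i=0$.

The number of events is finite, so Zeno behavior cannot occur. The next result shows that the linear bound has the right order.

**Proposition 3.3.** Consider double integrators on a line whose graph is a star with $n=2m+1$ nodes. For every $0<\eta\le\sqrt{\Delta/a}/m$, there is a viable state from which every connectivity-preserving input of the center switches $m-1$ times at intervals of length $\eta$.

*Proof.* Let $f$ be a trajectory with $\ddot f=(-1)^ka$ on $((k-1)\eta,k\eta)$ for $k=1,\dots,m$. Let $A_k$ and $B_k$ be the accelerating and braking arcs tangent to $f$ at $k\eta$. Give the center the initial state of $f$, and give the leaves those of $B_k+\Delta$ and $A_k-\Delta$.

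Let the center follow $f$, and let each leaf follow its arc until $k\eta$ and $f\pm\Delta$ afterwards. This preserves connectivity, since $B_k\le f\le A_k$ and $A_k-B_k=a(t-k\eta)^2\le\Delta$ on $[0,k\eta]$.

In any connectivity-preserving motion, Lemma 2.5(b) applied to the leaves confines the center between $B_k$ and $A_k$. The center is therefore tangent to $f$ at $0,\eta,\dots,m\eta$. Its velocity changes by $(-1)^ka\eta$ on the $k$th interval, which forces its input to equal $\ddot f$ almost everywhere on $[0,m\eta]$. ∎

**Remark 3.4.** Theorem 3.1 also covers minimum spacings, and hence collision avoidance in a platoon. Impose arbitrary bounds $x_i-x_j\le c_{ij}$ on the two orientations of each edge, and suppose that the formation satisfies them. Then no cycle has negative weight. Replace $\Delta\ell_{ij}$ by the least $c$-weight of a path from $i$ to $j$. The proof uses only the zero diagonal, the triangle inequality and (8), all of which remain valid.

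**Remark 3.5.** Let $\dot q_i=u_i+w_i$ with unknown $|w_i|\le\rho<a$. Connectivity can be guaranteed against all such disturbances exactly when (1) holds with $a-\rho$ in place of $a$, provided each agent measures its velocity continuously. For necessity, take $w_i=\rho$ and $w_j=-\rho$. For sufficiency, let $y_i$ be the motion of Theorem 3.1 for the bound $a-\rho$, and use $u_i=\ddot y_i-\rho\operatorname{sgn}(q_i-\dot y_i)$. Then $(q_i-\dot y_i)^2$ is nonincreasing along every Filippov solution, so $x_i=y_i$.

## 4. Formation Control with Connectivity Preservation: Agents in Euclidean Space

We now consider the double integrators of Yi et al. (2016) with an input bound:

$$
\dot x_i=q_i,\qquad\dot q_i=u_i,\qquad x_i\in\mathbb R^p,\quad\|u_i\|\le a. \tag{9}
$$

The idea is to solve the scalar problem in every direction and average the solutions. A *frame* is a finite positive measure $\mu$ on the unit sphere with $\int\theta\theta^\top d\mu=I_p$. Put $\lambda(\mu)=\max_{\|e\|=1}\int|\theta^\top e|\,d\mu$, which is at least $1$. For every bounded measurable scalar function $z$,

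$$
\Big\|\int\theta\,z(\theta)\,d\mu\Big\|\le\lambda(\mu)\sup_\theta|z(\theta)|. \tag{10}
$$

The uniform measure of total mass $p$ is a frame, with constant

$$
\lambda_p=\frac{p\,\Gamma(p/2)}{\sqrt\pi\,\Gamma((p+1)/2)}\le\sqrt p,\qquad \lambda_1=1,\quad\lambda_2=\frac4\pi,\quad\lambda_3=\frac32 .
$$

**Theorem 4.1.** Consider the system (9).

(a) Every viable initial state satisfies

$$
\|x^0_{ij}+tq^0_{ij}\|\le\Delta\ell_{ij}+at^2\qquad\text{for all } i,j\in\mathcal V,\ t\ge0. \tag{11}
$$

(b) If (11) holds, every formation state that is freely reachable at time $T>0$ can be reached at time $T$ with $\|u_i\|\le\lambda_pa$ and with $\|x_i-x_j\|\le\lambda_p\Delta$ on all edges.

(c) If (11) holds with its left side multiplied by $\lambda_p$, the formation can be reached in finite time with connectivity preservation, under the original bounds $a$ and $\Delta$.

*Proof.* **(i)** Admissible inputs give $\|x_i(t)-x_j(t)-x^0_{ij}-tq^0_{ij}\|\le at^2$. Together with $\|x_i(t)-x_j(t)\|\le\Delta\ell_{ij}$, this proves (a).

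**(ii)** Project the initial state and the formation state on a unit vector $\theta$. The projected data satisfy Assumption 2.1 and (6), and the projected target is freely reachable at $T$. Let $f_i^\theta=\operatorname{env}F_i^\theta$ be the motion given by Theorem 3.1(b).

There is a constant $C$ with $|F_i^\theta(t)-F_i^{\theta'}(t)|\le C\|\theta-\theta'\|(1+t)$. By the affine version of (3), $f_i^\theta(t)$ is continuous in $\theta$. Using the uniform frame, define

$$
x_i(t)=\int\theta\,f_i^\theta(t)\,d\mu .
$$

The derivatives $\dot f_i^\theta$ are uniformly bounded on $[0,T]$, so we may differentiate under the integral. Since $\int\theta\theta^\top d\mu=I_p$, the function $x_i$ has the required position and velocity at $0$ and at $T$. Each $\dot f_i^\theta$ is $a$-Lipschitz, so $\dot x_i$ is $\lambda_pa$-Lipschitz by (10). Likewise, (10) gives $\|x_i-x_j\|\le\lambda_p\Delta$ on edges. This proves (b).

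**(iii)** Apply (b) with radius $\Delta/\lambda_p$, input bound $a/\lambda_p$, displacements $d_{ij}/\lambda_p$ and a sufficiently large $T$. The agents reach a common velocity $\nu$ within the original bounds. For $t\ge T$, continue with

$$
x_i(t)=(1-\chi(t))\,x_i(T)+\chi(t)\,\tau_i+(t-T)\nu . \tag{12}
$$

Here $\chi$ increases smoothly from $0$ to $1$ in finite time, has zero derivative at both ends, and then stays at $1$. If the transition is slow enough, the inputs are admissible. Each edge vector is a convex combination of two vectors of length at most $\Delta$. This proves (c). ∎

**Remark 4.2.** Edges that are initially close to full length are also covered. Suppose that $\|x^0_{ij}\|\le\Delta-\varepsilon$ on edges and that $\lambda_p\|q^0_{ij}\|\le2\sqrt{a\varepsilon\ell_{ij}}$ for all pairs. Apply (c) with radius $\varepsilon$, zero initial positions and zero displacements, add $x_i(0)$ to the resulting motion, and finish with (12). The formation is reached with connectivity preservation. Conversely, (11) gives $t\|q^0_{ij}\|\le2\Delta\ell_{ij}+at^2$, so every viable state satisfies

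$$
\|q^0_{ij}\|\le\sqrt{8a\Delta\ell_{ij}}. \tag{13}
$$

For $p\ge2$, an exact pairwise characterization is impossible, and testing larger subteams does not help.

**Proposition 4.3.** Let $p\ge2$ and $k\ge2$. On the path with $n=8k+2$ nodes, the system (9) has an initial state that is not viable, although any $k$ agents can maintain $\|x_i-x_j\|\le\Delta\ell_{ij}$ among themselves for all time.

*Proof.* Let $\sigma=\sqrt{a\Delta/(16k)}$. In the first two coordinates, put $x_i(0)=(i\Delta,0)$ and $q_i(0)=(0,(-1)^i\sigma)$. Set all other coordinates to zero.

**(i)** Suppose that connectivity is preserved. For small $t$, the second component of $x_{i+1}-x_i$ has modulus at least $2\sigma t-at^2$. Its first component is therefore at most $\Delta-(2\sigma t-at^2)^2/(2\Delta)$. The first component of $x_n-x_1$ is at least $(n-1)\Delta-at^2$. Summing over the edges and letting $t\to0$ gives $2(n-1)\sigma^2\le a\Delta$. This means $n-1\le8k$, a contradiction.

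**(ii)** Choose agents $i_1<\dots<i_k$ and put $t_1=2\sigma/a$. Each removes its initial velocity by decelerating at rate $a/2$ on $[0,t_1]$. In addition, agent $i_r$ moves by $-r\phi(t)$ in the first coordinate. Here $\phi(0)=\dot\phi(0)=0$, and $\ddot\phi$ equals $a/(2k)$ on $[0,t_1]$, $-a/(2k)$ on $[t_1,2t_1]$, and zero afterwards. These inputs are admissible, and

$$
\frac a{4k}\min\{t,t_1\}^2\le\phi(t)\le\Delta .
$$

For consecutive chosen agents at hop distance $\ell$, the squared distance is at most

$$
(\Delta\ell-\phi)^2+4\sigma^2\min\{t,t_1\}^2\le(\Delta\ell-\phi)^2+\Delta\phi\le\Delta^2\ell^2 .
$$

The triangle inequality handles the other pairs. ∎

## 5. Formation Control with Connectivity Preservation: Distributed Implementation

The motions above use the initial states of all agents, and Proposition 3.3 shows that their switches can be arbitrarily close together. In this section we remove both drawbacks for the system (9), at the price of some extra range.

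The agents have distinct labels, a common clock and a common orientation of axes. They know $a$, $\Delta$ and a period $h>0$, but not the graph or any absolute position or velocity. A message broadcast at time $kh$ can be used by the neighbors at time $(k+1)h$.

Fix a frame $\mu$ that has finite support and is invariant under $\theta\mapsto-\theta$, and write $\lambda=\lambda(\mu)$. For $p=1$ we have $\lambda=1$. For $p=2$, six equally spaced directions of mass $1/3$ give $\lambda=4/3$, and finer divisions approach $4/\pi$. With $V=\max_{i,j}\|q^0_{ij}\|$, we assume

$$
\lambda\|x^0_{ij}+tq^0_{ij}\|\le(\Delta-\lambda hV)\,\ell_{ij}+at^2\qquad\text{for all } i,j\in\mathcal V,\ t\ge0. \tag{14}
$$

For $p=1$, this says exactly that the initial state is viable for the radius $\Delta-hV$.

We first define a reference motion. Put $\bar\Delta=\Delta/\lambda$, $\bar a=a/\lambda$ and $s=(D+1)h$. For each $\theta$ in the support of $\mu$, consider the projected problem with radius $\bar\Delta$, input bound $\bar a$ and displacements $\theta^\top d_{ij}/\lambda$. It satisfies (6). Let $f_i^\theta=\operatorname{env}G_i^\theta$ on $[0,s]$. The state reached at $s$ is viable, since this motion could be continued. After $s$, let $f_i^\theta$ be the minimum-time motion of Corollary 3.2, followed by zero input. Put

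$$
y_i=\int\theta\,f_i^\theta\,d\mu .
$$

If $\lambda>1$, append the maneuver (12) once all scalar problems have finished. As in the proof of Theorem 4.1, $y$ is an admissible, connectivity-preserving motion from the initial state. It is in formation from some finite time $T_f$ onward.

Extend it by $y_i(t)=x_i(0)+tq_i(0)$ for $t<0$, and put $z_i^k=y_i((k+\frac12)h)$. The controller is

$$
u_i(t)=\frac{z_i^{k+1}-2z_i^k+z_i^{k-1}}{h^2},\qquad t\in[kh,(k+1)h). \tag{15}
$$

To evaluate it, agent $i$ uses the truncated ceilings

$$
G_i^{\theta,r}=\min_{j:\ \ell_{ij}\le r}\big(P_j^\theta+\bar\Delta\ell_{ij}\big).
$$

*Distributed Algorithm 2 (agent $i$):*

1. At time $0$, sense the neighbors. Create a record containing the label $i$, the neighbors' labels $j$, and $x^0_{ij}$, $q^0_{ij}$, $d_{ij}$.
2. At each time $kh$, $k\ge0$, store the records broadcast by the neighbors at the previous step, if any.
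3. If some label mentioned in the stored records has no record yet, evaluate (15) using $\operatorname{env}G_i^{\theta,k+1}$ in place of $f_i^\theta$. Broadcast the stored records.
4. Otherwise, compute $D$ and $y_i$, and evaluate (15). Broadcast the stored records if $k<D$.

In Step 4, all agents use the inertial coordinates in which the agent with the least label starts at rest at the origin, and they resolve choices by the same fixed rule. They therefore compute the same $y$.

**Theorem 5.1.** Consider the system (9) under Algorithm 2, and suppose that (14) holds. Then the inputs are admissible and change only at multiples of $h$. Each agent senses once and broadcasts $D$ times. Connectivity is preserved, and the formation is reached in finite time. If $p=1$, it is reached by time

$$
T_1+7\sqrt{sT_1},\qquad T_1=\max\{T^*,s\},
$$

which tends to $T^*$ as $h\to0$.

*Proof.* We show that (i) distant agents do not affect the early part of the reference, (ii) the algorithm produces (15), (iii) the input (15) preserves connectivity and reaches the formation, and (iv) the time bound holds.

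**(i)** Fix $\theta$ and omit it from the notation, so that all data in this part are scalar. We claim that, for every integer $r\ge0$,

$$
\operatorname{env}G_i^r=\operatorname{env}G_i\qquad\text{on }[0,(r+1)h]. \tag{16}
$$

Let $g=\operatorname{env}G_i^r$. Since $G_i^r\ge G_i\ge Q_i$, we have $g\ge\operatorname{env}G_i$, and Lemma 2.6 shows that $g$ is a trajectory from the initial state of agent $i$.

Fix $t_0\le(r+1)h$, and let $B$ be the braking arc tangent to $g$ at $t_0$. Then $B\le g\le G_i^r\le P_i$ and $\dot B(t_0)\le\dot P_i(t_0)$. With $w=(t-t_0)^+$, it follows that

$$
B(t)\le P_i(t)-\bar aw^2\qquad\text{for all } t\ge0 .
$$

Let $\ell_{ij}\ge r+1$. Since $0\le t-w\le t_0$, condition (14) gives

$$
B(t)-P_j(t)\le x^0_{ij}+wq^0_{ij}-\bar aw^2+Vt_0\le(\bar\Delta-hV)\ell_{ij}+(r+1)hV\le\bar\Delta\ell_{ij}.
$$

Thus $B$ also lies below the arcs omitted from $G_i^r$, so $B\le G_i$. Hence $g(t_0)=B(t_0)\le(\operatorname{env}G_i)(t_0)$, which proves (16).

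**(ii)** As long as the links are intact, at time $kh$ agent $i$ holds the records of all agents within $k$ hops. It therefore knows $\ell_{ij}$, $x^0_{ij}$ and $q^0_{ij}$ whenever $\ell_{ij}\le k+1$.

If a record is missing, then $k\le D-1$. In that case (15) involves $y_i$ only up to time $(k+\frac32)h\le\min\{s,(k+2)h\}$, and (16) shows that Step 3 computes it correctly. Relative data suffice, because a change of inertial coordinates adds an affine function to each envelope and leaves (15) unchanged. If no record is missing, Step 4 has all the data. Every agent broadcasts exactly at the steps $k=0,\dots,D-1$.

**(iii)** Since $\dot y_i$ is $a$-Lipschitz, (15) gives $\|u_i\|\le a$. By (16) with $r=0$ and the symmetry of $\mu$, we have $y_i(t)=x_i(0)+tq_i(0)$ on $[0,h]$. Hence

$$
x_i(0)=\tfrac12(z_i^{-1}+z_i^0),\qquad q_i(0)=\tfrac1h(z_i^0-z_i^{-1}).
$$

Integrating (15) and using induction on $k$ gives, for $0\le\sigma\le1$,

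$$
x_i((k+\sigma)h)=\tfrac12(1-\sigma)^2z_i^{k-1}+\big(\tfrac12+\sigma-\sigma^2\big)z_i^k+\tfrac12\sigma^2z_i^{k+1}. \tag{17}
$$

For $k=0$, the right side equals

$$
(1-\sigma)^2y_i(0)+\big(2\sigma-\tfrac32\sigma^2\big)z_i^0+\tfrac12\sigma^2z_i^1 .
$$

In every case, $x_i(t)$ is a convex combination of values of $y_i$ at nonnegative times. The weights and times do not depend on $i$. Since $y$ preserves connectivity, so does $x$ during each period, which justifies inductively the message delivery used in (ii). By (17), the agents are in formation from time $T_f+\frac32h$ onward.

**(iv)** Let $p=1$ and $\theta=1$; the case $\theta=-1$ is its mirror image. Let $g_i$ be a motion that ignores the links, reaches the formation at $T^*$, and then has zero input. The error $e_i=f_i^\theta-g_i$ satisfies $|e_i(s)|\le as^2$ and $|\dot e_i(s)|\le2as$.

Consider the following continuation from time $s$, again ignoring the links. Copy the input of $g_i$ until $T_1$, which gives $|e_i(T_1)|\le2asT_1$. Next cancel $\dot e_i$ at full input. This takes time at most $2s$ and leaves $|e_i|\le4asT_1$. Finally remove $e_i$ by a rest-to-rest maneuver, which takes time at most $4\sqrt{sT_1}$.

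A formation state is thus freely reachable, from the state at $s$, by time $T_1+6\sqrt{sT_1}$. Corollary 3.2 gives the same bound for $T_f$. Since $\frac32h\le s\le\sqrt{sT_1}$, the stated bound follows. ∎

It remains to ask whether another controller could work with a much longer period. Call a controller *$h$-local* if its inputs are admissible and, for every $k\ge1$, the input of agent $i$ on $[0,kh)$ is a function of

$$
\{(x^0_{ij},q^0_{ij}):\ell_{ij}\le k\}.
$$

The function may depend on $i$, the graph and all parameters. By induction on $k$, this class contains every deterministic scheme that senses the relative states of neighbors at multiples of $h$ and relays messages one hop per period. Memory and message size are unrestricted.

**Theorem 5.2.** Consider double integrators on a line, with any connected graph of diameter $D\ge4$. Let $\Delta=\delta+\varepsilon$ with $0<\varepsilon<\delta/2$. Let $h^*$ be the supremum of the periods $h$ for which some $h$-local controller preserves connectivity from every state that is viable for the radius $\delta$. Then

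$$
\frac{\varepsilon}{\sqrt{8a\delta D}}\le h^*\le\frac{22\,\varepsilon}{\sqrt{8a\delta D}} .
$$

Algorithm 2 achieves the lower bound and also reaches the formation.

*Proof.* **(i)** By (13), every state viable for $\delta$ has $V\le\sqrt{8a\delta D}$. For $h=\varepsilon/\sqrt{8a\delta D}$ we get $\Delta-hV\ge\delta$, so Theorem 5.1 applies.

**(ii)** For the upper bound, we construct two viable states that require opposite actions from one agent. Put

$$
L=\lfloor D/4\rfloor,\qquad V=\sqrt{8a\delta L},\qquad t^*=\frac V{2a}.
$$

Let $o_0$ be an endpoint of a shortest path of length $D$, and call $\ell_{o_0i}$ the *level* of $i$. Let $o_1$ and $o_2$ be the nodes of this path at levels $2L$ and $4L$.

In both states, position and velocity depend only on the level. From one level to the next, the position increases by $\delta$ and the velocity is unchanged, except on $L$ special steps. On a special step, the position decreases by $\delta$ and the velocity increases by $V/L$. In state 1 the special steps lie between levels $0$ and $L$. In state 2 they lie between levels $3L$ and $4L$.

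Suppose that $i$ is $r\ge0$ levels above $j$, with $m\le L$ special steps between them. Then $r\le\ell_{ij}$, and

$$
x^0_{ij}+\frac{(q^0_{ij})^2}{4a}=\delta r-2\delta m+\frac{2\delta m^2}L\le\delta\ell_{ij}.
$$

For the reversed pair, $q^0_{ji}\le0$ and $x^0_{ji}\le\delta\ell_{ij}$. By Theorem 3.1(a), both states are viable for $\delta$.

**(iii)** Suppose that an $h$-local controller preserves connectivity from both states. In state $b\in\{1,2\}$, agents $o_b$ and $o_{b-1}$ start at the same position with relative velocity $V$. Since $Vt^*=4\delta L$ and $a(t^*)^2=2\delta L$,

$$
x_{o_b}(t^*)-x_{o_{b-1}}(t^*)=2\delta L+\int_0^{t^*}(t^*-t)\big(2a+u_{o_b}-u_{o_{b-1}}\big)\,dt .
$$

The left side is at most $2L\Delta$, so each of the two integrals is at most $2L\varepsilon$. The last factor of the integrand is at least $a+u_{o_1}\ge0$ in state 1, and at least $a-u_{o_1}\ge0$ in state 2.

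All agents within $L$ hops of $o_1$ have levels in $[L,3L]$. Their relative initial states are the same in both cases. Hence $o_1$ uses the same input in both states up to time $t_1=\min\{Lh,t^*\}$. Adding the two estimates gives

$$
4L\varepsilon\ge2a\int_0^{t_1}(t^*-t)\,dt\ge at_1t^* .
$$

If $t_1=t^*$, then $\varepsilon\ge\delta/2$, contrary to the assumption. Thus $t_1=Lh$ and $h\le8\varepsilon/V$. The upper bound follows from $L\ge D/7$ and $8\sqrt7<22$. ∎

## 6. Examples

Both examples concern double integrators on a line and are computed exactly.

First, take a path with $x_i(0)=0$ and $q_i(0)=iv$, where $v>0$. The braking inequalities on the edges require only $v^2\le4a\Delta$. By (1), the state is viable if and only if $v^2\le4a\Delta/(n-1)$. An edgewise test therefore underestimates the required input bound by a factor of $n-1$.

Second, take the path $1$–$2$–$3$ with $a=1$, $\Delta=4$, $d_{ij}=0$, and

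$$
x(0)=(0,4,4),\qquad q(0)=(0,0,4).
$$

Condition (1) holds, with equality for the pairs $(2,1)$, $(3,2)$ and $(3,1)$. Agents 1 and 3 alone need time $6$ to meet with equal velocities, and they then have position $14$ and velocity $2$. Agent 2 can reach this state with its minimum-energy input $u_2=1-2t/9$, so $T^*=6$. That input breaks a link, however, because it gives $x_3(2)-x_2(2)=4+8/27$.

The ceilings (5) are

$$
F_1=\tfrac{t^2}2+\min\{0,\,20-4t\},\qquad F_2=\tfrac{t^2}2+\min\{4,\,20-4t\},
$$

$$
F_3=\tfrac{t^2}2+\min\{4+4t,\,8,\,20-4t\}.
$$

Under Algorithm 1, agents 1, 2 and 3 brake on $[4,6]$, $[3,5]$ and $[0,4]$, respectively, and accelerate otherwise. They reach the target at time $6$, and neither link exceeds length $4$.

## 7. Conclusions

For identical second-order agents on a line, pairwise braking inequalities characterize the states from which all links can be preserved with bounded inputs. From those states, preserving the links does not delay the formation. For double integrators the same holds in every dimension under the maximum norm, and up to the factor $\lambda_p$ under the Euclidean norm. A distributed algorithm realizes these guarantees with a small loss of range, and on the line its period has optimal order in the sense of Theorem 5.2.

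Algorithm 2 is synchronous and predicts the motion from one exact measurement, so it does not reject disturbances. We also do not know whether $\lambda_p$ is the least possible factor in Theorem 4.1. These issues, together with heterogeneous agents and changing graphs, remain open.
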